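# Sharp Oracle Inequalities for Policy Learning with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimax welfare regret of learning a continuous-treatment policy from an arbitrary class of VC dimension $d$. If the dose–response function has Hölder smoothness $r>0$, the minimax regret is an explicit constant times $(H/n)^{r/(2r+1)}$, up to a factor $1\pm\varepsilon$ and an additive error of order $(d/n)^{r/(2r+1)}$. Here $H$ is the logarithm of the number of rounded dose vectors that the class can assign to $d$ individuals. We give a procedure that attains this constant in a finite-sample oracle inequality, without knowing the smoothness or the complexity of the approximating classes. The propensity score may be known or estimated. The results strengthen the oracle inequality of Ai, Fang and Xie (2024), and they correct it by showing that the term involving $H$ cannot be omitted.

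## 1 Introduction

A planner who chooses the size of a transfer or the length of a training program must learn a map from individual characteristics to a continuous dose. The usual method estimates welfare by kernel smoothing and maximizes the estimate over a finite-dimensional approximation of the policy space. It requires a bandwidth and an approximating class. An oracle inequality measures how well the data can make these two choices.

For binary treatments, the regret criterion of Manski (2004) has minimax rate $\sqrt{d/n}$ over classes of VC dimension $d$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Mbakop and Tabord-Meehan (2021) showed how to select the class from the data.

For continuous treatments, Kallus and Zhou (2018) studied kernel-weighted welfare maximization. The closest work to ours is Ai, Fang and Xie (2024), hereafter AFX. They select the bandwidth and the class jointly, using an estimate of an integer smoothness order $r$, and state an asymptotic oracle inequality with estimation error of order $(d/n)^{r/(2r+1)}$. Xu et al. (2026) obtain the rate $n^{-r/(2r+1)}$ up to logarithms, for $r=1,2$, in a distributionally robust pricing problem. Krishnamurthy et al. (2020) and Majzoubi et al. (2020) compete with smoothed policies. Wang, Balakrishnan and Singh (2019) and Kim and Wang (2026) give minimax rates for choosing one dose for everybody. None of these papers identifies the leading constant of the regret, or the feature of a policy class that determines it.

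We identify both. The feature is the *dose entropy* $H$ defined in Section 2.3.

- Theorem 1 is a finite-sample oracle inequality whose leading term is an explicit multiple of $(H/n)^{r/(2r+1)}$. One procedure satisfies it for all real $r>0$.
- Theorem 2 is a lower bound with the same constant, valid for **every** class of finite VC dimension.
- Theorem 3 extends Theorem 1 to an estimated propensity score with no loss in the constant.

A consequence is that a fixed VC class admits the uniform rate $n^{-r/(2r+1)}$ only if it offers boundedly many doses at each covariate value. Proposition 1 shows that this rate can fail even at a single distribution, so the inequality of AFX needs an additional term.

Section 2 describes the model. Sections 3 and 4 treat known and unknown propensity scores. Section 5 evaluates the dose entropy of common sieves. Proofs are in the appendices.

## 2 Setup and Notation

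### 2.1 Population model

We observe $n$ independent copies of $(Y,T,X)$, where $T\in[0,1]$ is the treatment, $X\in\mathcal X\subset\mathbb R^{d_X}$, and $Y=Y(T)$. Let $f(t|x)$ be the conditional density of $T$, and let $m(t,x)=\mathbb E[Y(t)\mid X=x]$. A policy $\pi:\mathcal X\to[0,1]$ has welfare $W(\pi)=\mathbb E\,m(\pi(X),X)$. A randomized policy $\pi(dt|x)$ has welfare $\mathbb E\int m(t,X)\pi(dt|X)$. Write $W^*(\Pi)=\sup_{\pi\in\Pi}W(\pi)$.

The target class $\Pi_\infty$ is approximated by subclasses $\Pi_1,\Pi_2,\dots$. All classes consist of deterministic policies and are pointwise measurable. We write $\operatorname{VC}(\Pi)$ for the VC dimension of the subgraphs $\{(x,t):t<\pi(x)\}$, and $d_k$ for any positive integer with $\operatorname{VC}(\Pi_k)\le d_k$.

For $r>0$, put $p=\lceil r\rceil-1$, $\beta=r/(2r+1)$, and
$$[g]_r=\sup_{s\ne t}\frac{|g^{(p)}(s)-g^{(p)}(t)|}{|s-t|^{r-p}}.$$
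A function on $[0,1]$ extends to $\mathbb R$ with the same seminorm, by continuing $g^{(p)}$ as a constant on each side.

### 2.2 Empirical welfare

For a weight function $a(t,x)$, define the score
$$\Gamma(a)=a(T,X)\,Y/f(T|X).\tag{1}$$
Under unconfoundedness its mean is $\mathbb E\int_0^1a(t,X)m(t,X)\,dt$. Its sample average therefore estimates $W(\pi)$ when $a(\cdot,x)$ is a kernel centered at $\pi(x)$.

### 2.3 Dose entropy and the leading constant

For a class with $\operatorname{VC}(\Pi)\le d$, $d\ge1$, define
$$H(\Pi,\delta)=\log\max_{x_1,\dots,x_d}\#\big\{(\lfloor\pi(x_i)/\delta\rfloor)_{i\le d}:\pi\in\Pi\big\},\qquad H_n(\Pi)=H\big(\Pi,(d/n)^{1/(2r+1)}\big).$$
For $\Pi_k$ we use $d=d_k$. Counting grid cells gives
$$H(\Pi,\delta)\le d\log(1+1/\delta),\qquad H(\Pi,\delta')\le H(\Pi,\delta)+d\log(2+\delta/\delta').\tag{2}$$

For $S=\{0\}$ or $S=\mathbb R$, let
$$\omega(S)=\sup\big\{g_1(0):[g_0]_r\le1,\ [g_1]_r\le1,\ g_0\le0\text{ on }S,\ \|g_1-g_0\|_{L_2(\mathbb R)}\le1\big\}.\tag{3}$$
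Write $\omega^{\rm det}=\omega(\{0\})$ and $\omega^{\rm ran}=\omega(\mathbb R)$. They will govern deterministic and randomized policies. Let $\kappa_r=\sup\{g(0):[g]_r\le1,\|g\|_2\le1\}$, the constant of sup-norm estimation (Korostelev, 1993; Donoho, 1994).

**Lemma 1.** *We have $0<\kappa_r\le\omega^{\rm ran}\le\omega^{\rm det}=2^{1/(2r+1)}\kappa_r<\infty$. If $r>2$, then $\omega^{\rm ran}=\omega^{\rm det}$. If $r\le1$, then $\omega^{\rm ran}=\kappa_r=\{(r+1)(2r+1)/(4r^2)\}^\beta$.*

## 3 Learning with a Known Propensity Score

### 3.1 Implementation

The inputs are an integer $q\ge5$ and a level $\alpha\in(0,1/2]$. We also choose $S=\{0\}$ for the *deterministic version* or $S=\mathbb R$ for the *randomized version*. Set aside two testing samples of size $n_T=\lceil n/q\rceil$. The other $n_E\ge(1-4/q)n$ observations form the estimating sample.

**Kernels.** For integers $A\ge1$ and $l\ge0$, let $\mathcal K(A,l)$ consist of the triples $(K,K^+,\nu)$ such that:

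- $K$ and $K^+$ are Lipschitz on $\mathbb R$ and supported in $[-A,A]$ and $[0,1]$, respectively;
- $\nu$ is a probability measure on $S\cap[-A,A]$;
- each of the three integrates every polynomial of degree at most $l$ to its value at zero.

Take a countable dense subset of each $\mathcal K(A,l)$, using the $L_2$ norm for kernels and weak convergence for $\nu$. Enumerate these triples, each with its $A$, in one fixed sequence, the *dictionary*.

**Candidates.** Consider each of the first $q$ triples, each $k\le n$, and each bandwidth $h=(1+1/q)^{-j}$, $j\in\mathbb N$, in $[1/n,1/(2A+4)]$. Put $\chi_0(s)=\min\{1,(A+1-s/h)_+\}$, $\chi_1(s)=\chi_0(1-s)$, $\chi=1-\chi_0-\chi_1$, and
$$a_h(t,s)=\frac{\chi(s)}hK\Big(\frac{t-s}h\Big)+\frac{\chi_0(s)}hK^+\Big(\frac{t-s}h\Big)+\frac{\chi_1(s)}hK^+\Big(\frac{s-t}h\Big).\tag{4}$$
Let $\tilde\pi$ maximize over $\Pi_k$, to within $1/n$, the estimating-sample average of the score with weight $a_h(t,\pi(x))$. Given $s=\tilde\pi(x)$, the candidate assigns the dose $s+hU$, $U\sim\nu$, with probability $\chi(s)$, and the dose $s$ otherwise. All doses lie in $[0,1]$. In the deterministic version the candidate is $\tilde\pi\in\Pi_k$ itself.

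**Selection from a list.** Given $N$ policies and a testing sample, put $J=\lfloor\log_2n\rfloor$ and, for $0\le j\le J$,
$$z_N=\log\frac{8N(J+1)}\alpha,\qquad u_j=\frac{q^22^jz_N}{n_T},\qquad s_j=q(\sqrt{u_j}+u_j).$$
Let $P_j(t,s)$ be the kernel of the $L_2[0,1]$ projection onto piecewise polynomials of degree less than $q$ on $2^j$ equal intervals. For each listed $\pi$, let $V_j$ be the average score with weight $\int P_j(t,s)\pi(ds|x)$, and put
$$D_j=\max_{j\le l\le J}(|V_j-V_l|-2s_l)_+.$$
Estimate $W(\pi)$ by $V_{\hat\jmath}$, where $\hat\jmath$ minimizes $D_j+2s_j$. Select the policy with the largest estimate. This choice of resolution follows Goldenshluger and Lepski (2011). Su, Srinath and Krishnamurthy (2020) applied Lepski's method to policy evaluation.

**Output.** For each $i=0,\dots,\lceil\log_2n\rceil$, use the first testing sample to select from the candidates with $k\le2^i$, together with one fixed member of $\Pi_1$. Use the second testing sample to select $\hat\pi$ from these winners.

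### 3.2 Regret properties

**Assumption 1 (Unconfoundedness).** $T\perp\{Y(t)\}_t\mid X$.

**Assumption 2 (Boundedness).** $|Y(t)|\le M$ and $f(t|x)\ge\underline f>0$ for all $t,x$.

**Assumption 3 (Smoothness).** $\mathbb E\,[m(\cdot,X)]_r\le L$ for some real $r,L>0$.

Let $\mathcal P$ be the set of distributions satisfying these assumptions for given $(r,L,M,\underline f)$. Put $v=M^2/\underline f$ and
$$\psi_n(H)=L^{1/(2r+1)}(2vH/n)^{\beta}.$$

**Theorem 1.** *For every $\varepsilon>0$ there are $q_0$ and $C$, depending only on $(\varepsilon,r,L,M,\underline f)$ and the dictionary, with the following property. For all $n\ge q\ge q_0$, all $\alpha\in(0,1/2]$, every sieve and every distribution in $\mathcal P$, with probability at least $1-\alpha$,*
$$\begin{aligned}W^*(\Pi_\infty)-W(\hat\pi)\le\min_{k\le n}\bigg\{&W^*(\Pi_\infty)-W^*(\Pi_k)+(1+\varepsilon)\,\omega(S)\,\psi_n\big(H_n(\Pi_k)\big)\\&+C\Big(\frac{d_k}n\Big)^\beta+Cq^3\Big(\frac{\log(k\alpha^{-1}\log n)}n\Big)^\beta\bigg\}.\end{aligned}\tag{5}$$

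The procedure uses none of $r$, $L$, $M$, $\underline f$, $d_k$ or $H_n(\Pi_k)$. The condition $q\ge q_0$ eventually holds if $q\to\infty$, however slowly. With $\alpha=1/n$, the right side of (5) plus $2M/n$ bounds the expected regret.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,r,L,M,\underline f)$ such that the following hold for all $n,d\ge1$ and every class with $\operatorname{VC}(\Pi)\le d$.*

*(1) Consider any rule $\hat\pi$. It may use $f$ and the law of $X$, and it may return any randomized policy. There is a distribution in $\mathcal P$ under which*
$$W^*(\Pi)-W(\hat\pi)\ge(1-\varepsilon)\,\omega^{\rm ran}\psi_n\big(H_n(\Pi)\big)-C(d/n)^\beta,\tag{6}$$
*both in expectation and with probability at least $1-\varepsilon$.*

*(2) There is a subclass $\Pi'\subset\Pi$ such that, for every rule with values in $\Pi'$, the same conclusion holds with $W^*(\Pi')$ on the left and $\omega^{\rm det}$ on the right.*

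Let $R_n(\Pi)=\inf_{\hat\pi}\sup_{\mathcal P}\mathbb E[W^*(\Pi)-W(\hat\pi)]$, where the infimum is over the rules in part (1).

**Corollary 1.** *(1) For every $\varepsilon>0$ there is $C$ such that, for all $n$, $d$ and $\Pi$ as above,*
$$\big|R_n(\Pi)-\omega^{\rm ran}\psi_n(H_n(\Pi))\big|\le\varepsilon\,\psi_n(H_n(\Pi))+C(d/n)^\beta.$$
*In particular, $R_n(\Pi)\sim\omega^{\rm ran}\psi_n(H_n(\Pi))$ along any sequence of classes with $H_n(\Pi)/d\to\infty$.*

*(2) A fixed class of finite VC dimension has $R_n(\Pi)=O(n^{-\beta})$ if and only if $\sup_x\#\{\pi(x):\pi\in\Pi\}<\infty$.*

For example, if $r=1$ and $\Pi$ assigns a free dose to each of $d=o(n)$ groups, then
$$R_n(\Pi)\sim\big(Lv\,d\log(n/d)/n\big)^{1/3}.$$

Adaptation costs nothing to first order. Take $q\asymp\log\log n$, $\alpha=1/\log n$, and any fixed $k$ with $H_n(\Pi_k)\gtrsim\log n$. With probability tending to one, the randomized version has regret at most $(1+o(1))R_n(\Pi_k)$ relative to $\Pi_k$. With $\alpha=1/n$, the same holds in expectation along any sequence $k\le n$ with $H_n(\Pi_k)/d_k\to\infty$ and $H_n(\Pi_k)\ge\log^2n$.

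By Lemma 1, the deterministic version has these properties too when $r>2$. When $r\le1$, randomizing the dose lowers the constant by the factor $2^{1/(2r+1)}$.

### 3.3 Discussion

**Comparison with the literature.** AFX require the smoothness order to be an integer that can be recovered from $\mathbb E[Y|T=t]$. They also require the variation of this regression to dominate that of every $m(\cdot,x)$, and they impose rates on the estimators used in their bias bound. Theorem 1 needs none of these conditions. It holds uniformly, in finite samples and in expectation, whereas their inequality has an $O_p$ remainder.

After optimizing the bandwidth, their variance and bias terms have order $(d_k/n)^\beta$. Theorem 2 shows that no uniform bound can omit the entropy term of (5). Fixing the distribution does not help.

**Proposition 1.** *Let $r$ be a positive integer. Suppose that there are no covariates, $T$ is uniform, $Y\in\{-1,1\}$, and $\Pi$ consists of all constant doses. Let $m_0:[0,1]\to[-1/4,1/4]$ equal its maximum on a nondegenerate interval $I$. Take any sequence of rules and any positive $\rho_n=o((\log n/n)^\beta)$. There is a function $e$, supported in the interior of $I$ and with absolutely continuous $r$th derivative, such that the regret under $m=m_0+e$ is not $O_p(\rho_n)$.*

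If $m_0$ satisfies the smoothness assumption of AFX, so does $m$. For a single class and their exponential bandwidth grid, the technical penalty $\tau=(nh)^{-1/2}\log\log(16/h)$ meets their summability condition. Their Theorem 1(2), together with their consistency lemma for the estimated order, would then give regret $O_p(n^{-\beta}\log\log n)$. Proposition 1 rules this out. The gap lies in the variance-sensitive maximal inequality of their Appendix C, which lacks the logarithm in (B.3) below.

**Theoretical challenges.** For the upper bound, counting doses at only $d$ covariate values must control covering numbers under every distribution, with coefficient exactly one on $H$. Lemma A.1 does this. It combines the packing argument of Haussler (1995), in the form given by Mustafa (2016), with the linear-algebra approach to VC dimension (Frankl and Pach, 1983; Smolensky, 1997). The idea of bounding one-inclusion density by counting basis monomials comes from multiclass learning (Pabbaraju, 2026).

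For the lower bound, an arbitrary class ties together the doses of different individuals, so data on one can be informative about another. We extract a regular tree of dose vectors by a pigeonhole argument familiar from fractal geometry (Bourgain, 2010). We then weight the covariate values so that every level of the tree lies just below its recovery threshold.

The use of extremal problems like (3) for exact constants follows Donoho (1994) and Lepski and Tsybakov (2000). Yata (2021) uses a related modulus for a choice between two policies.

## 4 Learning with an Unknown Propensity Score

Let $\hat m$ and $\hat w$ be working models for $m$ and $1/f$. They are nonrandom, or trained on separate data on which we condition. In Section 3.1, replace (1) by
$$\Gamma(a)=a(T,X)Z+\int_0^1a(t,X)\hat m(t,X)\,dt,\qquad Z=\hat w(T,X)\{Y-\hat m(T,X)\}.\tag{7}$$
This is a doubly robust score of the kind used by Kennedy et al. (2017). Define
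$$\Delta=\mathbb E\sup_t\big|\{f(t|X)\hat w(t,X)-1\}\{m(t,X)-\hat m(t,X)\}\big|.$$

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $|\hat m|,|\hat w|\le G$ and $f(t|x)\,\mathbb E[Z^2\mid T=t,X=x]\le v$ for constants $G,v>0$. Then Theorem 1 holds with this $v$ in $\psi_n$ and with $Cq\Delta$ added to the right side of (5). The constants may also depend on $G$ and $v$.*

Theorem 1 is the case $\hat m=0$, $\hat w=1/f$.

**Corollary 2.** *Let Assumptions 1–3 hold with $f$ bounded, and let $q\to\infty$ and $n/q\to\infty$. Train $\hat m$ and $\hat w$ on $n_0=\lceil n/q\rceil$ further observations. Suppose that both are uniformly consistent and that*
$$\|\hat m-m\|_\infty\|\hat w-1/f\|_\infty=O_p(n_0^{-\beta}).$$
*Then (5) holds with probability at least $1-\alpha-o(1)$, where $v$ is any positive upper bound on $\operatorname{Var}(Y|T=t,X=x)/f(t|x)$.*

AFX require each error separately to vanish faster than the training sample size to the power $-\beta/2$. They also require $\hat m$ to have bounded variation, and their leading constant increases when the propensity score is estimated.

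## 5 Examples of Sieve Policy Classes

### 5.1 Monotone policies

The monotone sieve of AFX consists of additive, increasing, piecewise-linear functions on $[0,1]^{d_X}$ with knots $j/k$. Restrict their values to $[0,1]$. They lie in a linear space of dimension $d=kd_X+1$, and for fixed $d_X$,
$$H(\Pi_k,\delta)=d\log\max\{1,1/(k\delta)\}+O(d).$$

To see this, put $J=\lfloor1/\delta\rfloor$. The rounded values at the origin and at the knots on the axes take at most $(J+1)\binom{J+k}k^{d_X}$ configurations. They determine the policy everywhere to within $2d_X\delta$, which gives the upper bound. Conversely, with $b=1/\{d_X(k+1)\}$, the value at the origin can be chosen freely in $[0,b]$ and the value at the $j$th knot of each axis in $[jb,(j+1)b]$.

Corollary 1 therefore gives the exact asymptotic minimax regret when $k=o(n^{1/(2r+2)})$. When $k\gtrsim n^{1/(2r+2)}$, we have $H_n=O(d)$, and (5) establishes the estimation rate $(d/n)^\beta$ stated by AFX.

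### 5.2 Trees and neural networks

Suppose that a class assigns free doses to the $k$ cells of a partition chosen from some family, and that some partition has $k$ nonempty cells. For $\delta\le1$,
$$k\log(1/\delta)\le H(\Pi,\delta)\le k\log(1+1/\delta)+d\log k.$$
For a fixed class, the leading constant thus depends on the number of cells and not on the complexity of the splits.

A fixed ReLU architecture with $P$ bounded weights, bounded inputs and output clipped to $[0,1]$ is Lipschitz in its weights. Hence $H(\Pi,\delta)\le P\log(1/\delta)+O(1)$ as $\delta\to0$. At fixed width and depth $k$, the logarithm is multiplied by $P=O(k)$, whereas the VC bound used by AFX is $O(k^2\log k)$.

## 6 Conclusion

Dose entropy determines the minimax regret of a VC class, including its constant, whenever it is large relative to the VC dimension. One procedure attains this constant while choosing the kernel, the bandwidth and the class from the data. When $H_n=O(d)$, we prove only the upper bound $O((d/n)^\beta)$, and particular classes may admit faster rates. We have not addressed computation, or whether the exact constant can be attained adaptively in expectation for a fixed class.

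## Appendix A. Proofs of the Main Results

We use the general score (7), and $\mathbb P_n$ denotes a sample average. Constants $C,c>0$ may depend on the model parameters, on fixed tolerances and on a fixed kernel triple. They never depend on $n$, $q$, $h$, $\alpha$, $d$ or the class. Conditioning on $(T,X)$ gives
$$|Z|\le C,\qquad\mathbb E[(a(T,X)Z)^2]\le v\,\mathbb E\!\int a^2dt,\qquad\Big|\mathbb E\Gamma(a)-\mathbb E\!\int am\,dt\Big|\le\Delta\sup_x\!\int|a(t,x)|\,dt.\tag{A.1}$$

**Lemma A.1.** *Let $\operatorname{VC}(\Pi)\le d$, $h>0$ and $\theta\in(0,1]$. For a probability measure $Q$ on $\mathcal X$, put $\rho(\pi,\pi')=\int\min\{1,|\pi-\pi'|/h\}\,dQ$. Then $\Pi$ contains a $\theta$-net for $\rho$ of size at most $e^{H(\Pi,h)}(14/\theta)^{2d}$.*

*Proof.* Put $\delta=\theta h/2$ and $N=\lceil8d/\theta\rceil$. Call $\lfloor\pi(x)/\delta\rfloor$ the label of $\pi$ at $x$. Let $V$ be any set of label vectors of members of $\Pi$ at $N$ points. Let $V_{-i}$ be its image after deleting coordinate $i$. We first show that
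$$|V|\le\binom Nde^{H(\Pi,\delta)},\qquad\sum_{i=1}^N(|V|-|V_{-i}|)\le d|V|.\tag{A.2}$$

The monomials $y\mapsto\prod_{i\in I}\mathbf 1\{y_i\ge t_i\}$, with $I\subset\{1,\dots,N\}$ and integers $t_i$, span $\mathbb R^V$. If $|I|>d$, some zero–one pattern of these indicators is absent from $V$. Otherwise the points $(x_i,t_i\delta-\epsilon)$ would be shattered for small $\epsilon>0$. The product of indicators and complements describing the absent pattern vanishes on $V$. Expanding it expresses the monomial through monomials with smaller index sets.

Thus $\mathbb R^V$ has a basis of monomials with $|I|\le d$. Functions of $d$ given coordinates form a space of dimension at most $e^{H(\Pi,\delta)}$, which proves the first inequality. At most $|V_{-i}|$ basis elements omit coordinate $i$, so at least $|V|-|V_{-i}|$ involve it. Summing over $i$ proves the second.

Now let $F\subset\Pi$ be finite, with the labels of any two members differing on a set of $Q$-measure greater than $\theta/2$. Draw $X_1,\dots,X_N$ independently from $Q$. Group the members of $F$ by their labels at all points except $X_i$, and split each group by the label at $X_i$. Let $E_i$ be the sum over groups of the group's size minus the size of its largest part.

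Apply (A.2) to the set of vectors realized by at least $j$ members of $F$, and sum over $j\ge1$. This gives $\sum_iE_i\le d|F|$. By symmetry, $\mathbb EE_N\le d|F|/N\le\theta|F|/8$.

Condition on $X_1,\dots,X_{N-1}$. In a group of size $s\ge2$, the expected number of pairs separated by $X_N$ is at least $\theta s(s-1)/4$. If $s'$ members lie outside the largest part, at most $s'(s-1)$ pairs are separated. Hence $\mathbb Es'\ge\theta s/4$. The first inequality in (A.2) bounds the number of singleton groups, so
$$\mathbb EE_N\ge\frac\theta4\Big\{|F|-\binom Nde^{H(\Pi,\delta)}\Big\}.$$
Combining the two bounds and using (2),
$$|F|\le2\binom Nde^{H(\Pi,\delta)}\le2(9e/\theta)^d(4/\theta)^de^{H(\Pi,h)}\le(14/\theta)^{2d}e^{H(\Pi,h)}.$$
A maximal such $F$ is a $\theta$-net, because equal labels imply $|\pi-\pi'|<\theta h/2$. ∎

For $h\in(0,1]$ and $z\ge1$, put $\lambda=\log(e/h)$ and
$$\xi=\sqrt{\frac{d+z}{nh}}+\frac{d\lambda^2+z}{nh}.$$

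**Lemma A.2.** *Suppose that, for $t,s,s'\in[0,1]$,*
$$|a(t,s)|\le\frac Bh\mathbf 1\{|t-s|\le Bh\},\qquad|a(t,s)-a(t,s')|\le\frac{B|s-s'|}{h^2},\qquad\int a(t,s)^2dt\le\frac{\kappa^2}h.$$
*Let $\Gamma_\pi$ be the score with weight $a(t,\pi(x))$, and let $\operatorname{VC}(\Pi)\le d$. For each $\eta>0$, with probability at least $1-e^{-z}$,*
$$\sup_{\pi\in\Pi}|(\mathbb P_n-\mathbb E)\Gamma_\pi|\le(\kappa\sqrt{2v}+\eta)\sqrt{\frac{H(\Pi,h)}{nh}}+C\xi,$$
*where $C$ may depend on $B,\kappa,\eta$.*

*Proof.* Write $H=H(\Pi,h)$, so that $H\le d\lambda$ and $h\lambda\le1$. Let $\rho$ correspond to the law of $X$. The difference $a(\cdot,s)-a(\cdot,s')$ is supported on a set of length at most $4Bh$. With (A.1), this gives
$$|\Gamma_\pi|\le\frac Ch,\qquad|\Gamma_\pi-\Gamma_{\pi'}|\le\frac Ch\min\Big\{1,\frac{|\pi(X)-\pi'(X)|}h\Big\},\tag{A.3}$$
$$\|\Gamma_\pi\|_2\le\kappa\sqrt{v/h}+C,\qquad\|\Gamma_\pi-\Gamma_{\pi'}\|_2^2\le C\rho(\pi,\pi')/h.$$

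Fix $\theta\in(0,1]$. For $0\le j\le j_*=\lceil\log_2(1/h)\rceil$, Lemma A.1 gives a $\theta2^{-j}$-net of log-size at most $H+C_\theta d(j+1)$. Let $\pi_j$ be a point of that net nearest to $\pi$, and write
$$\Gamma_\pi=\Gamma_{\pi_0}+\sum_{j=1}^{j_*}(\Gamma_{\pi_j}-\Gamma_{\pi_{j-1}})+(\Gamma_\pi-\Gamma_{\pi_{j_*}}).$$
We bound the expected supremum of each centered average. By (B.2), the first term contributes at most $\kappa\sqrt{2vH/(nh)}+C_\theta\xi$. The $j$th increment contributes at most
$$C\sqrt{\frac{\theta2^{-j}(H+C_\theta dj)}{nh}}+C\,\frac{H+C_\theta dj}{nh}.$$
These bounds sum to at most $C\sqrt{\theta H/(nh)}+C_\theta\xi$, where $C$ does not depend on $\theta$.

The last term has second moment at most $C$, since $\rho(\pi,\pi_{j_*})\le h$. It has envelope $C/h$. By (A.3), Lemma A.1 and (2), its uniform covering number at relative radius $\epsilon$ is at most $\{C/(h\epsilon)\}^{8d}$. So (B.3) bounds its contribution by $C\sqrt{d\lambda/n}+Cd\lambda/(nh)\le C\xi$. Choose $\theta$ small and apply (B.4) with a small tolerance. ∎

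For a triple in $\mathcal K(A,p)$, define, with suprema over $[g]_r\le1$,
$$b_1=\sup\Big\{g(0)-\int Kg\Big\},\qquad b_2=\sup\Big\{\int Kg-\int g\,d\nu\Big\},\qquad b_+=\sup\Big|g(0)-\int K^+g\Big|.$$
These are nonnegative, and they are finite by Taylor's theorem. Put $b=b_1+b_2+2b_+$.

**Lemma A.3.** *Construct a candidate $\pi^c$ from $n$ observations, a triple in $\mathcal K(A,p)$, a bandwidth $h\le1/(2A+4)$ and a class with $\operatorname{VC}(\Pi)\le d$. For each $\eta>0$, with probability at least $1-4e^{-z}$,*
$$W^*(\Pi)-W(\pi^c)\le bLh^r+(\|K\|_2\sqrt{2v}+\eta)\sqrt{\frac{H(\Pi,h)}{nh}}+C\xi+C\Delta.$$

*Proof.* Let $U(\pi)=\mathbb E\int a_h(t,\pi(X))m(t,X)\,dt$, and let $\hat U(\pi)$ be the corresponding average score. By (A.1), $|\mathbb E\hat U-U|\le C\Delta$. Fix $\pi^*\in\Pi$ with $W(\pi^*)\ge W^*(\Pi)-1/n$.

Each kernel that has positive weight in (4) is supported in $[0,1]$. The functions $u\mapsto m(s\pm hu,x)$ have seminorm $h^r[m(\cdot,x)]_r$. Therefore
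$$W(\pi^*)-U(\pi^*)\le(b_1+b_+)Lh^r,\qquad U(\tilde\pi)-W(\pi^c)\le(b_2+b_+)Lh^r.$$
Since $\hat U(\tilde\pi)\ge\hat U(\pi^*)-1/n$,
$$U(\pi^*)-U(\tilde\pi)\le(\mathbb E\hat U-\hat U)(\pi^*)+\sup_\Pi|\hat U-\mathbb E\hat U|+C\Delta+1/n.$$
By Bernstein's inequality, the first term is at most $C\xi$ with probability at least $1-e^{-z}$.

For the supremum, apply Lemma A.2 to the three summands of (4). The first has $\kappa=\|K\|_2$. The second depends on $\pi$ only through $\min\{\pi,(A+1)h\}$, and the third only through $\max\{\pi,1-(A+1)h\}$. These truncated classes have VC dimension at most $d$, and their dose entropy at resolution $h$ is at most $d\log(A+3)$. They therefore contribute at most $C\xi$. ∎

**Lemma A.4.** *Let $q$ be sufficiently large, and let a list of $N$ policies be independent of the testing sample. With probability at least $1-\alpha/4$, the selected policy has welfare within $Cq\{(q^3z_N/n)^\beta+\Delta\}$ of the best in the list.*

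*Proof.* On an interval of length $2^{-j}$, the square of the orthonormal Legendre polynomial of degree $i$ is at most $(2i+1)2^j$. Hence
$$|P_j|\le q^22^j,\qquad\int P_j(t,s)^2dt\le q^22^j,\qquad\int|P_j(t,s)|\,dt\le q.$$
The same bounds hold for mixtures over $s$. By (A.1), the score's absolute value and second moment are both at most $Cq^22^j$. Bernstein's inequality and a union bound give, with probability at least $1-\alpha/4$,
$$|V_j-\mathbb EV_j|\le C(\sqrt{u_j}+u_j)\le s_j$$
for all $j$ and all listed policies.

For $q>p$, the kernel $P_j$ reproduces the Taylor polynomial of $m(\cdot,x)$ at $s$. Thus $|\mathbb EV_j-W(\pi)|\le B_j:=q(L2^{-jr}+\Delta)$. Since $B_j$ decreases and $s_j$ increases, $D_j\le2B_j$. For every $j$,
$$|V_{\hat\jmath}-V_j|\le(D_j+2s_j)+(D_{\hat\jmath}+2s_{\hat\jmath})\le4(B_j+s_j).$$
So $|V_{\hat\jmath}-W(\pi)|\le5\min_j(B_j+s_j)$, and selection loses at most twice this amount.

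Put $y=q^2z_N/n_T$, so that $1/n\le y\le q^3z_N/n$. If $y\le1$, choose $j$ with $2^j\le y^{-1/(2r+1)}<2^{j+1}$. Then $B_j+s_j\le Cq(y^\beta+\Delta)$. If $y>1$, the claim follows from $|W|\le M$. ∎

**Proof of Theorems 1 and 3.** By Lemma B.1(2), the dictionary contains a triple in some $\mathcal K(A,p)$ with $b+\|K\|_2\le(1+\varepsilon/2)\omega(S)$. Let $q_0$ exceed its index. The right side of (5) is nonrandom, so it suffices to treat the minimizing $k$.

Write $d=d_k$, $H=H_n(\Pi_k)$, $z=\log(8/\alpha)$ and $y=(d+z)/n$. We may assume that $y$ is below a small constant, since otherwise the last two terms of (5) exceed $2M$ for large $C$. Put
$$H'=H+d+z,\qquad h_*=\Big(\frac{2vH'}{nL^2}\Big)^{1/(2r+1)},\qquad\text{so that}\qquad Lh_*^r=\sqrt{\frac{2vH'}{nh_*}}=\psi_n(H').$$
By (2), $y\le H'/n\le Cy\log(e/y)$. Hence $h_*$ is small and $h_*\ge cy^{1/(2r+1)}\ge1/n$. The grid therefore contains an admissible $h\in[h_*,(1+1/q)h_*]$. For this $h$, (2) gives $H(\Pi_k,h)\le H+Cd$, and
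$$\xi\le Cy^\beta+Cy^{2\beta}\log^2(e/y)\le Cy^\beta.$$

Apply Lemma A.3 to the estimating sample. With probability at least $1-\alpha/2$, the corresponding candidate satisfies
$$W^*(\Pi_k)-W(\pi^c)\le\Big\{b(1+1/q)^r+\frac{\|K\|_2+\eta/\sqrt{2v}}{\sqrt{1-4/q}}\Big\}\psi_n(H')+Cy^\beta+C\Delta.$$
For small $\eta$ and large $q_0$, the factor in braces is at most $(1+\varepsilon)\omega(S)$. Also $\psi_n(H')\le\psi_n(H)+Cy^\beta$ and $y^\beta\le(d/n)^\beta+(z/n)^\beta$.

This candidate belongs to a first-round list of size at most $Ckq^2\log n$. The second-round list has size at most $C\log n$. For both lists, $z_N\le C(\log q)\log(k\alpha^{-1}\log n)$. Apply Lemma A.4 to each, conditionally on the earlier samples. Since $\beta<1/2$, the total selection loss is at most
$$Cq^3\{\log(k\alpha^{-1}\log n)/n\}^\beta+Cq\Delta.$$
The three failure probabilities sum to at most $\alpha$. ∎

**Proof of Theorem 2.** Write $H=H_n(\Pi)$ and $\delta=(d/n)^{1/(2r+1)}$. If $H/d$ is below a given constant, the claimed bound is negative for large $C$, and $m\equiv0$ suffices. We may therefore let $H/d\to\infty$. All $o(1)$ terms refer to this limit, uniformly in $n$, $d$, $\Pi$ and the rule.

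Take $S=\mathbb R$ for part (1) and $S=\{0\}$ for part (2). Fix $\eta\in(0,1/4)$. By Lemma B.1(1), some pair feasible in (3) is supported in an interval $[-A,A]$ and has $g_1(0)\ge(1-\eta)\omega(S)$. Choose $\Lambda\ge8A$ with
$$(\Lambda-2A)^{r-p}\ge2\max\big(\|g_0^{(p)}\|_\infty,\|g_1^{(p)}\|_\infty\big).$$
Then any sum of translates of $g_0$ and $g_1$ whose centers are at least $\Lambda$ apart has seminorm at most one. Put
$$h=\{2v(1-4\eta)H/(nL^2)\}^{1/(2r+1)},\qquad\text{so that}\qquad Lh^r=(1-4\eta)^\beta\psi_n(H).$$
We have $h/\delta\asymp(H/d)^{1/(2r+1)}\to\infty$. Also $h\to0$, because $H/d\le\log(1+1/\delta)$.

*Step 1: a regular tree.* Take points $x_1,\dots,x_{d'}$ that attain $H$, with repetitions removed, so $d'\le d$. Let $R=\lceil\Lambda h/\delta\rceil$. Among the $e^H$ label vectors, at least $e^HR^{-d}$ have the same vector of residues modulo $R$. View these as the leaves of the tree of their prefixes.

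Prune the tree for $i=d',\dots,1$ as follows. Let $c_j$ count the nodes at depth $i-1$ with at least $j$ children. The number of nodes at depth $i$ is $\sum_jc_j$. Since $\sum_jj^{-1-\eta}\le1+1/\eta$, some integer $N_i\ge1$ satisfies
$$N_ic_{N_i}\ge\frac{N_i^{-\eta}}{1+1/\eta}\sum_jc_j.$$
Keep those $c_{N_i}$ nodes, with exactly $N_i$ children each, and delete branches that no longer reach a leaf. All nodes at depth $i$ have equally many leaves below them. So this step retains at least a fraction $N_i^{-\eta}/(1+1/\eta)$ of the leaves.

Let $\Theta$ be the final set of leaves, and put $H'=\log|\Theta|=\sum_i\log N_i$. Then
$$(1+\eta)H'\ge H-d\log R-d\log(1+1/\eta)=(1-o(1))H,$$
so eventually $H'\ge(1-\eta)H$. For each $\theta\in\Theta$, choose $\pi_\theta\in\Pi$ with labels $\theta$. Put $\Pi'=\{\pi_\theta:\theta\in\Theta\}$.

*Step 2: the distributions.* Let $X=x_i$ with probability $\mu_i=(\log N_i)/H'$. Below, $j$ ranges over the labels in $\{0,\dots,\lfloor1/\delta\rfloor\}$ with the residue selected at $x_i$. The intervals $I_{ij}=[j\delta-Ah,j\delta+Ah]\cap[0,1]$ are disjoint, and eventually their total length is at most $1/2$. Let $f(\cdot|x_i)$ equal $\underline f$ on them and be constant elsewhere. Then $\underline f\le f\le2$. Define
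$$m_\theta(t,x_i)=Lh^r\sum_jg_{\mathbf 1\{j=\theta_i\}}\Big(\frac{t-j\delta}h\Big).$$
Let $Y(t)=M\operatorname{sign}\{m_\theta(t,X)-U\}$, where $U$ is uniform on $[-M,M]$ and independent of $(T,X)$. For small $h$, this defines $P_\theta\in\mathcal P$. The law of $(T,X)$ does not depend on $\theta$.

Let $Q$ be the distribution that uses $g_0$ on every interval. Let $\ell_i(j)$ be the likelihood ratio of $g_1$ against $g_0$ for the observations with $X=x_i$ and $T\in I_{ij}$. The sample likelihood ratio of $P_\theta$ to $Q$ is $\prod_i\ell_i(\theta_i)$. Under $P_\theta$, each $\ell_i(j)$ with $j\ne\theta_i$ has mean one.

Consider two laws on $\{\pm M\}$ with means $a_1,a_0=o(1)$. Under the first, the log-likelihood ratio has mean $(1+o(1))(a_1-a_0)^2/(2M^2)$ and second moment at most $C(a_1-a_0)^2$. Consequently, eventually,
$$\mathbb E_\theta\log\ell_i(\theta_i)\le(1+o(1))\frac{n\mu_iL^2h^{2r+1}}{2v}\le(1-2\eta)\log N_i,\qquad\operatorname{Var}_\theta\log\ell_i(\theta_i)\le C\log N_i.\tag{A.4}$$

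*Step 3: the labels cannot be recovered.* Draw $\theta$ uniformly from $\Theta$. For each $i$, draw a dose from $\hat\pi(\cdot|x_i)$, and let $\hat\theta_i$ be the label of the interval $I_{ij}$ containing it, if there is one. Treat these draws as part of the data. Put
$$B_i=\mathbf 1\{\hat\theta_i=\theta_i,\ \ell_i(\theta_i)\le N_i^{1-\eta}\}.$$
Let $\bar\ell_i$ be the average of $\ell_i(j)$ over the $N_i$ children $j$ of $(\theta_1,\dots,\theta_{i-1})$.

For fixed data and a fixed prefix, at most one child has $B_i=1$. So the average of $\ell_i(\theta_i)N_i^{\eta B_i}$ over the children is at most $1+\bar\ell_i$. Changing measure to $Q$ and averaging over $\theta_{d'},\dots,\theta_1$ in turn gives
$$\mathbb E\prod_i\frac{N_i^{\eta B_i}}{1+\bar\ell_i}=\mathbb E_Q\frac1{|\Theta|}\sum_\theta\prod_i\frac{\ell_i(\theta_i)N_i^{\eta B_i}}{1+\bar\ell_i}\le1.$$
By Jensen's inequality, $\eta\sum_i(\log N_i)\mathbb EB_i\le\sum_i\mathbb E\log(1+\bar\ell_i)$.

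The children other than $\theta_i$ contribute at most one to $\mathbb E\bar\ell_i$. Using $\log(1+a+a')\le1+(\log a)_++a'$ and (A.4),
$$\mathbb E\log(1+\bar\ell_i)\le2+\mathbb E\big(\log\ell_i(\theta_i)-\log N_i\big)_+\le2+C\sqrt{\log N_i}.$$
Chebyshev's inequality and (A.4) also give $(\log N_i)\,\mathbb P\{\ell_i(\theta_i)>N_i^{1-\eta}\}\le C$. Let $D=\sum_i\mu_i\hat\pi(I_{i\theta_i}|x_i)$. By Cauchy–Schwarz,
$$\mathbb ED=\sum_i\mu_i\,\mathbb P(\hat\theta_i=\theta_i)\le C\,\frac{d+\sqrt{dH'}}{H'}=o(1).$$
Hence some $\theta$ has $\mathbb E_\theta D=o(1)$.

*Step 4: regret.* Since $\delta/h\to0$, we have $W(\pi_\theta)\ge Lh^r\{g_1(0)-o(1)\}$. In part (1), $m_\theta(\cdot,x_i)\le0$ outside $I_{i\theta_i}$. In part (2), an available dose outside $I_{i\theta_i}$ lies within $\delta$ of the center of a copy of $g_0$, so its mean outcome is at most $o(h^r)$. In both cases the regret is at least
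$$Lh^r\{g_1(0)-o(1)-\|g_1\|_\infty D\}.$$
Choose $\eta$ small. Taking expectations gives the claim in expectation, and Markov's inequality gives the claim in probability. ∎

**Proof of Corollary 1.** The lower bound in part (1) is Theorem 2. For the upper bound, we may assume that $d/n$ is small. Apply Lemma A.3 to the whole sample, with a nearly optimal triple from Lemma B.1(2) and $h=\{2v(H_n(\Pi)+d)/(nL^2)\}^{1/(2r+1)}$. Integrate the tail bound over $z$, and bound the remaining terms as in the proof of Theorem 1.

For part (2), if at most $B$ doses are available at each $x$, then $H_n\le d\log B$. Otherwise, for every $B$, some $x$ has $B$ distinct doses. These eventually have distinct labels, so $H_n\to\infty$. Apply part (1). ∎

**Proof of Proposition 1.** Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Fix $\zeta>0$ with $\zeta^2<1/(2r+1)$, and put $I_0=I$ and $n_0=1$.

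Suppose that $|m_{j-1}|\le1/2$ and that $m_{j-1}$ equals its maximum on an interval $I_{j-1}$. For large $n$, put $h=(\log n/n)^{1/(2r+1)}$ and $a=\zeta2^{-j}h^r$. Place $N=\lfloor|I_{j-1}|/h\rfloor$ disjoint cells of length $h$ in $I_{j-1}$, with centers $t_i$. Let $P_i$ be the sample law under $m_{j-1}+a\phi((\cdot-t_i)/h)$, and let $Q$ be the sample law under $m_{j-1}$. Then
$$\mathbb E_Q(dP_i/dQ)^2\le(1+2a^2h)^n\le n^{\zeta^2}.$$
Let $D_i$ be the mass that the learned policy puts on cell $i$. Since $\sum_iD_i\le1$, Cauchy–Schwarz gives
$$N^{-1}\sum_i\mathbb E_{P_i}D_i\le(n^{\zeta^2}/N)^{1/2}\to0.$$

We can therefore choose $n=n_j>n_{j-1}$ and a cell $i$ such that $\mathbb E_{P_i}D_i\le1/8$ and the height $a=a_j$ satisfies
$$j\rho_{n_j}\le a_j\le2^{-j-2}/n_{j-1}.$$
Add this bump to obtain $m_j$, and let $I_j$ be the middle half of its cell. The heights sum to at most $1/4$, so the construction continues.

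Let $e$ be the sum of the bumps. Their derivatives of order $r+1$ have $L_1$ norms $\zeta2^{-j}\|\phi^{(r+1)}\|_1$. These are summable, so $e^{(r)}$ is absolutely continuous.

Since $\|m-m_j\|_\infty\le1/(4n_j)$, the laws of $n_j$ observations under $m$ and $m_j$ are within $1/8$ in total variation. Under $m$, the policy learned at sample size $n_j$ thus puts mass at most $1/2$ on the $j$th chosen cell with probability at least $5/8$. Outside that cell, $m\le\max m-a_j$. On this event the regret is at least $j\rho_{n_j}/2$. ∎

**Proof of Corollary 2.** With probability tending to one, both working models are bounded by a constant. Uniformly in $(t,x)$,
$$f\,\mathbb E[Z^2|T=t,X=x]=(f\hat w)^2\,\frac{\operatorname{Var}(Y|T=t,X=x)+(m-\hat m)^2}f\le v+o_p(1).$$
Also $q\Delta=O_p(q^{1+\beta}n^{-\beta})=o_p(q^3n^{-\beta})$. Apply Theorem 3 conditionally, with a slightly larger $v$ and a smaller $\varepsilon$. ∎

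## Appendix B. Auxiliary Results

### B.1 The extremal problem

If $[g]_r\le2$, then $g$ is within $2$ of its Taylor polynomial at $t$ on $[t-1,t+1]$. Equivalence of norms on polynomials of degree at most $p$ gives
$$\max_{j\le p}|g^{(j)}(t)|\le C\big(1+\|g\|_{L_2[t-1,t+1]}\big).\tag{B.1}$$

**Proof of Lemma 1.** A small bump shows that $\kappa_r>0$, and (B.1) shows that it is finite. Taking $g_0=0$ gives $\kappa_r\le\omega^{\rm ran}$, and clearly $\omega^{\rm ran}\le\omega^{\rm det}$.

For a feasible pair, $g=g_1-g_0$ satisfies $[g]_r\le2$, $\|g\|_2\le1$ and $g(0)\ge g_1(0)$. Conversely, given $g$ with $[g]_r\le2$ and $\|g\|_2\le1$, the pair $g_0=(g(0)-g)/2$, $g_1=g_0+g$ is feasible for $S=\{0\}$. Hence, by rescaling,
$$\omega^{\rm det}=\sup\{g(0):[g]_r\le2,\ \|g\|_2\le1\}=2^{1/(2r+1)}\kappa_r.$$

If $r>2$, then $g''$ is bounded by (B.1). Adding $g'(0)t/2-\|g''\|_\infty t^2/4$ to both functions preserves their seminorms and their values at zero, and makes $g_0\le0$ everywhere. So $\omega^{\rm ran}=\omega^{\rm det}$.

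If $r\le1$, a pair feasible for $S=\mathbb R$ with $g_1(0)=a>0$ has $g_1-g_0\ge(a-|t|^r)_+$. Equality holds for $g_0=0$ and $g_1=(a-|t|^r)_+$, which has seminorm one. The formula follows from
$$\int(a-|t|^r)_+^2dt=\frac{4r^2\,a^{1/\beta}}{(r+1)(2r+1)}.\qquad∎$$

**Lemma B.1.** *(1) The supremum (3) is unchanged if $g_0$ and $g_1$ must have compact support.*

*(2) For every $\eta>0$, the dictionary contains a triple in some $\mathcal K(A,p)$ with $b+\|K\|_2\le\omega(S)+\eta$.*

*Proof.* (1) Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For large $R$, put $\varphi(t)=\phi(\log|t|/\log R)$, with $\varphi(0)=1$. Let $\gamma=r-p$. For a fixed $g$ with $[g]_r\le1$,
$$|\varphi^{(j)}(t)|\le\frac{C(1+|t|)^{-j}}{\log R}\quad(1\le j\le p+1),\qquad|g^{(j)}(t)|\le C(1+|t|)^{r-j}\quad(j\le p),$$
where $C$ may depend on $g$. By Leibniz's rule, $(\varphi g)^{(p)}=\varphi g^{(p)}+E$ with $|E'(t)|\le C(1+|t|)^{\gamma-1}/\log R$. Integration gives $|E(t)-E(s)|\le C|t-s|^\gamma/\log R$. For $|s|\le|t|$,
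$$|(\varphi g^{(p)})(t)-(\varphi g^{(p)})(s)|\le|t-s|^\gamma+\frac{C(1+|s|)^\gamma}{\log R}\log\Big(1+\frac{|t-s|}{1+|s|}\Big).$$
Since $\log(1+u)\le u^\gamma/\gamma$, we obtain $[\varphi g]_r\le1+C/\log R$. Multiplying a feasible pair by $\varphi/(1+C/\log R)$ therefore preserves feasibility. Let $R\to\infty$.

(2) For an integer $A\ge1$, consider
$$\Phi=g_1(0)-\int K(g_1-g_0)-\int g_0\,d\nu+\|K\|_2.$$
Here $K$ ranges over the ball of radius $A$ in $L_2[-A,A]$, $\nu$ over the probability measures on $S\cap[-A,A]$, and $g_0,g_1$ over functions with seminorm at most one. The set of pairs $(K,\nu)$ is convex and weakly compact, and $\Phi$ is convex and lower semicontinuous on it. In $(g_0,g_1)$, $\Phi$ is affine and continuous under locally uniform convergence. Sion's (1958) minimax theorem gives
$$\Omega_A:=\min_{K,\nu}(b_1+b_2+\|K\|_2)=\sup_{g_0,g_1}\Big\{g_1(0)-\max_{S\cap[-A,A]}g_0-A\big(\|g_1-g_0\|_{L_2[-A,A]}-1\big)_+\Big\}.$$

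We claim that $\limsup_A\Omega_A\le\omega(S)$. Subtract a common constant from $g_0$ and $g_1$ so that the inner maximum is zero. It suffices to consider pairs with a nonnegative objective. For these, $g=g_1-g_0$ satisfies, by (B.1),
$$A(\|g\|_{L_2[-A,A]}-1)_+\le g_1(0)\le g(0)\le C(1+\|g\|_{L_2[-A,A]}).$$
So for large $A$, $\Omega_A$ is finite and $\|g\|_{L_2[-A,A]}\le1+O(1/A)$.

Take pairs within $1/A$ of the supremum, along a sequence realizing the limit superior. By (B.1) and the Arzelà–Ascoli theorem, their differences converge locally uniformly along a subsequence. The limit has seminorm at most two and $L_2$ norm at most one. Hence $\limsup_A\Omega_A\le\omega^{\rm det}$. By Lemma 1, this proves the claim if $S=\{0\}$ or $r>2$.

Suppose that $S=\mathbb R$ and $r\le2$. Then $-g(0)\le g_0(0)\le0$. If $p=1$, the inequalities $0\ge g_0(\pm1)\ge g_0(0)\pm g_0'(0)-1$ also bound $g_0'(0)$. So $g_0$ and $g_1$ both converge along a further subsequence, and their limits are feasible in (3). This proves the claim.

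Fix a large $A$ and a minimizer $(K,\nu)$. Polynomials of degree at most $p$ have seminorm zero, so finiteness of $b_1+b_2$ forces the moment conditions of $\mathcal K(A,p)$. Under those conditions, we may subtract from each $g$ its Taylor polynomial at zero. The resulting functions are uniformly bounded and equicontinuous on $[-A,A]$. Thus $b+\|K\|_2$ is continuous in the topology used for the dictionary.

Approximate $K$ in $L_2$ by Lipschitz functions supported in $[-A,A]$, and restore the moments by adding small multiples of $p+1$ fixed such functions. Take any admissible $K^+$ and replace it by $\theta^{-1}K^+(\cdot/\theta)$ for small $\theta$, which multiplies $b_+$ by $\theta^r$. Density of the dictionary completes the proof. ∎

### B.2 Results from empirical process theory

Let $\mathcal G$ be a pointwise measurable class with $|g|\le B$ and $\mathbb Eg^2\le\sigma^2\le B^2$. Put $D=\sup_{\mathcal G}|(\mathbb P_n-\mathbb E)g|$.

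If $\mathcal G$ is finite, Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) gives
$$\mathbb ED\le\sigma\sqrt{\frac{2\log(2|\mathcal G|)}n}+\frac{CB\log(2|\mathcal G|)}n.\tag{B.2}$$

Suppose that the $L_2(Q)$ covering number at radius $\epsilon B$ is at most $(A/\epsilon)^V$ for all finitely supported $Q$ and all $\epsilon\in(0,1]$, where $A\ge e$ and $V\ge1$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives
$$\mathbb ED\le C\sigma\sqrt{\frac{V\log(AB/\sigma)}n}+\frac{CBV\log(AB/\sigma)}n.\tag{B.3}$$

For every $\eta,z>0$, the inequality of Bousquet (2002) implies that, with probability at least $1-e^{-z}$,
$$D\le(1+\eta)\,\mathbb ED+\sigma\sqrt{2z/n}+C(1+1/\eta)Bz/n.\tag{B.4}$$
The constants in (B.2)–(B.4) are universal.
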